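\documentclass[11pt,paper=a4]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\addtokomafont{sectioning}{\normalfont\bfseries}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Span}{span}
\DeclareMathOperator{\sign}{sign}
\newcommand{\Om}{\varOmega}
\newcommand{\yd}{y_{\mathrm d}}
\newcommand{\uvd}{\bar u_{\mathrm{vd}}}
\newcommand{\M}{\mathcal M}
\newcommand{\Lop}{\mathcal L}
\newcommand{\dd}{\,\mathrm d}

\title{Sharp control error estimates without structural assumptions for mixed
discretizations of one-dimensional elliptic BV control problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\textbf{Abstract.} We analyze the variational discretization of a
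one-dimensional elliptic control problem with a BV-seminorm penalty. The state
equation is discretized in mixed form on an arbitrary grid, and nothing is
assumed about the structure of the solution. For lowest order Raviart-Thomas
elements, a Lipschitz diffusion coefficient, a bounded reaction coefficient and
a desired state of bounded variation, we prove the order $h$ for the state in
$L^\infty$ and for the flux in $L^1$, and the order $h^{1/2}$ for the control in
$L^1$. An example with fixed smooth data shows that the exponent $1/2$ is sharp.
For elements of degree at least four, smoother coefficients and a desired state
in $W^{3,1}$, the three orders become $h^2$, $h^2$ and $h$. No fixed degree gives
a better control order uniformly on bounded sets of such desired states.

\section{Problem formulation}\label{sec:problem}

Let $\Om=(0,1)$ and $\alpha>0$. The subject of this work is the problem
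\begin{equation}\tag{$P$}\label{P}
 \min_{u\in BV(\Om)} J(u):=\tfrac12\|y-\yd\|_{L^2(\Om)}^2+\alpha\|u'\|_{\M(\Om)},
\end{equation}
in which the control $u$ and the state $y$ are coupled by
\begin{equation}\label{pde}
 \Lop y:=-(ay')'+dy=u\quad\text{in }\Om,\qquad y(0)=y(1)=0 .
\end{equation}
Our standing hypotheses are $a\in W^{1,\infty}(\Om)$ with $a\ge a_0>0$,
$0\le d\in L^\infty(\Om)$, and $\yd\in BV(\Om)$. We call $z=ay'$ the flux.

The starting point is the paper \cite{HH} of Herberg and Hinze, who combine
variational discretization \cite{Hinze} with lowest order Raviart-Thomas
elements. For $\yd\in W^{1,\infty}(\Om)$ their main result
\cite[Theorem 20, Lemma 21]{HH} is the order $h$ for the state in $L^2$, the
adjoint variables in $L^\infty$ and the control in $L^1$. It requires that the
optimal adjoint state has finitely many roots, all of them simple. Without this
structural assumption they obtain the order $h^{1/2}$ for the state and the
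adjoint variables, and they give no rate for the control.

We determine what remains true when the assumption is dropped. Bars mark optimal
quantities, and the index $h$ marks their discrete counterparts.
\begin{itemize}
\item For the scheme of \cite{HH} the standing hypotheses alone imply
\[
 \|\bar y-\bar y_h\|_{L^\infty(\Om)}+\|\bar z-\bar z_h\|_{L^1(\Om)}\le Ch,
 \qquad \|\bar u-\bar u_h\|_{L^1(\Om)}\le Ch^{1/2},
\]
together with the order $h$ for the adjoint variables (Theorem~\ref{thm:main}).
\item There is a fixed $\yd\in C^\infty(\bar\Om)$ for which, with $a=1$ and
$d=0$, the control error of this scheme is at least $ch^{1/2}$ on infinitely many
uniform grids (Theorem~\ref{thm:lower}). So the control estimate of \cite{HH}
needs a structural assumption, whereas the state estimate does not.
\item For elements of degree $k\ge4$, $a\in W^{4,\infty}(\Om)$,
$d\in W^{3,\infty}(\Om)$ and $\yd\in W^{3,1}(\Om)$, the control converges with
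order $h$ without any structural assumption. The state in $L^\infty$ and the flux
in $L^1$ converge with order $h^2$ (Theorem~\ref{thm:high}). Uniformly on bounded
sets of such $\yd$, no fixed degree has a better control order
(Theorem~\ref{thm:barrier}).
\end{itemize}

Let us place these results in the literature. Hafemeyer, Mannel, Neitzel and
Vexler \cite{HMNV} discretize \eqref{pde} by continuous linear elements. They
prove the order $h$ for the state in $L^2$ without structural assumptions. Their
control estimates, of order $h^2$ for variational discretization and of order $h$
for piecewise constant controls, require finitely many nondegenerate extrema of
the multiplier. Interpolation between a first order $L^2$ estimate for the state
and the BV bound for the control only gives the order $h^{1/3}$. Time-dependent
BV controls are treated in \cite{CKK,ETV}. Nondegeneracy also underlies the fast
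convergence of the algorithms in \cite{FGW,TW} and the analysis of sparse
measures on fine grids in \cite{DP}.

Our main tool is a $W^{1,1}$ estimate for splines that satisfy the sign
conditions of the optimality system up to a defect (Lemma~\ref{lem:stab}). It
builds on two known ideas. The first is the stability of spline projections,
uniformly in the knots \cite{deBoor,Shadrin,PS}. Related results are \cite{KP}
for Chebyshevian splines and \cite{CT} for $W^{1,1}$ stability in finite element
spaces, and \cite{LS} uses such stability for shape constrained regression in the
maximum norm. The second is that a weighted least squares solution is a convex
combination of solutions of subsystems. This goes back to Jacobi, see \cite{BT},
and its penalized form is known from determinantal sampling \cite{DM,FSS}.

Section~\ref{sec:cont} collects the facts we need about \eqref{P}.
Section~\ref{sec:vd} introduces the discrete problems and proves the stability
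and error estimates. The two examples in Section~\ref{sec:ex} give the lower
bounds.

\section{Continuous optimality system}\label{sec:cont}

We omit $\Om$ from norms, write $\|\cdot\|_r$ for the $L^r$ norm and
$(\cdot,\cdot)$ for the $L^2$ product. Unless stated otherwise, constants depend
only on $\alpha$, $a$, $d$, the degree of the elements and an upper bound for
$\|\yd\|_{BV}$. Let $S$ be the solution operator of \eqref{pde}. It is symmetric,
injective and bounded from $L^r$ to $W^{2,r}$ for $1\le r\le\infty$.

\begin{lemma}\label{lem:S}
For $F\in W^{1,1}(\Om)$, $r\in\{1,\infty\}$, $e\in BV(\Om)$ and $0<\ell\le1$ we have
\begin{align}
 \|S(F')\|_{W^{1,r}}&\le C\|F\|_r,\label{neg}\\
 \|e\|_1&\le C\big(\ell^{-1}\|(Se)'\|_1+\ell\|e'\|_\M\big).\label{interp}
\end{align}
\end{lemma}

\begin{proof}
Put $y=S(F')$. From $(y,g)=-(F,(Sg)')$ for $g\in L^1$ we get
$\|y\|_\infty\le C\|F\|_1$. Moreover $ay'=c-F+\int_0^x d(t)y(t)\dd t$ with a
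constant $c$, and $\int_\Om y'=0$ gives $|c|\le C\|F\|_1$. This is \eqref{neg}.

By \eqref{pde}, $e$ has a primitive $F$ with $\|F\|_1\le C\|(Se)'\|_1$. Split
$\Om$ into intervals $I$ with $\ell/2\le|I|\le\ell$, and let $\varphi_I$ be the
symmetric hat function on $I$ with integral one. Then
\[
 \|e\|_{L^1(I)}\le|I|\,|(e,\varphi_I)|+|I|\,|e'|(I)
 \le4|I|^{-1}\|F\|_{L^1(I)}+|I|\,|e'|(I),
\]
and summation gives \eqref{interp}.
\end{proof}

The following is \cite[Theorems 2.2 and 2.3, Corollary 1]{HMNV}. The superscripts
$\pm$ refer to the Jordan decomposition.

\begin{theorem}\label{thm:opt}
Problem \eqref{P} has exactly one solution. A control $\bar u\in BV(\Om)$ is this
solution if and only if, with $\bar y=S\bar u$ and $\bar p=S(\bar y-\yd)$, the
multiplier $\bar\Phi(x)=\int_0^x\bar p$ satisfies
\begin{equation}\label{opt}
 \bar\Phi(1)=0,\qquad\|\bar\Phi\|_\infty\le\alpha,\qquad
 \bar\Phi=\pm\alpha\ \text{ on }\supp(\bar u')^\pm .
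\end{equation}
\end{theorem}

We put $\bar z=a\bar y'$ and $\bar q=a\bar p'$. From $J(\bar u)\le J(0)$ and
$S1\ne0$ one has $\|\bar u\|_{BV}\le C$, so $\bar y$ and $\bar p$ are bounded in
$W^{2,\infty}$. Expanding the square and using \eqref{opt} gives
\begin{equation}\label{excess}
 J(u)-J(\bar u)=\tfrac12\|S(u-\bar u)\|_2^2+D(u),\qquad
 D(u):=\alpha\|u'\|_\M-\int_\Om\bar\Phi\dd u'\ge0 .
\end{equation}

\section{Variational discretization}\label{sec:vd}

Take any grid $0=x_0<\dots<x_N=1$ with largest cell length $h$, and fix a degree
$k\ge0$. Let $W_h$ consist of the piecewise polynomials of degree at most $k$, and
$Z_h$ of the continuous piecewise polynomials of degree at most $k+1$. The
discrete state equation asks for $(z_h,y_h)=(z_h(u),y_h(u))\in Z_h\times W_h$ with
\begin{equation}\label{mixed}
 (z_h/a,v_h)+(y_h,v_h')=0\quad\forall v_h\in Z_h,\qquad
 (-z_h'+dy_h,w_h)=(u,w_h)\quad\forall w_h\in W_h .
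\end{equation}
The controls are not discretized, which leads to
\begin{equation}\tag{$P_{\mathrm{vd}}$}\label{Pvd}
 \min_{u\in BV(\Om)}J_h(u):=\tfrac12\|y_h(u)-\yd\|_2^2+\alpha\|u'\|_\M .
\end{equation}
For $k=0$ this is the scheme of \cite{HH}. Let $\Upsilon_h$ be the
$L^2$ projection onto $W_h$ and $R_h=\mathrm{id}-\Upsilon_h$. We often use that the
primitive $\int_0^xR_hg$ vanishes at all grid points. In particular it is bounded
by $Ch\|g\|_\infty$.

\begin{lemma}\label{lem:lift}
For $u\in L^\infty(\Om)$ the system \eqref{mixed} has a unique solution. Its
lifting $\tilde y(x):=\int_0^xz_h/a$ belongs to $H^1_0(\Om)$ and satisfies
\begin{gather}
 y_h=\Upsilon_h\tilde y,\qquad-(a\tilde y')'=\Upsilon_h(u-dy_h),\label{lift1}\\
 \Lop\tilde y=u-R_h(u-dy_h)+dR_h\tilde y,\label{lift2}\\
 \|\tilde y\|_{W^{2,\infty}}+h^{-1}\|\tilde y-Su\|_{W^{1,\infty}}\le C\|u\|_\infty .\label{lift3}
\end{gather}
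\end{lemma}

\begin{proof}
Consider any solution. The choice $v_h=1$ gives $\tilde y(1)=0$. Integration by
parts then gives $(y_h-\tilde y,v_h')=0$ for all $v_h\in Z_h$, and \eqref{lift1}
and \eqref{lift2} follow. Testing with $(z_h,y_h)$ yields
$(a\tilde y',\tilde y')+(dy_h,y_h)=(u,y_h)$, so $\|\tilde y\|_{H^1}\le C\|u\|_2$.
This proves uniqueness, hence existence, and with \eqref{lift1} it gives the
$W^{2,\infty}$ bound. The last two terms in \eqref{lift2} have primitives bounded
by $Ch\|u\|_\infty$, so \eqref{neg} completes the proof.
\end{proof}

The next statement extends \cite[Theorems 6 and 7]{HH} to all degrees.

\begin{theorem}\label{thm:optdisc}
There is $h_0>0$ such that \eqref{Pvd} has a solution for $h\le h_0$. All
solutions $\uvd$ satisfy $\|\uvd\|_{BV}\le C$ and produce the same pair
$(\bar z_h,\bar y_h)$. If $(\bar q_h,\bar p_h)$ solves \eqref{mixed} with right
hand side $\bar y_h-\yd$ and $\bar\Phi_h(x)=\int_0^x\bar p_h$, then
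\begin{equation}\label{optdisc}
 \bar\Phi_h(1)=0,\qquad\|\bar\Phi_h\|_\infty\le\alpha,\qquad
 \bar\Phi_h=\pm\alpha\ \text{ on }\supp(\uvd')^\pm .
\end{equation}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:lift}, $\|y_h(1)\|_2\ge\frac12\|S1\|_2$ for small $h$. If
$J_h(u)\le J_h(0)$, then $\|u'\|_\M+\|y_h(u)\|_2\le C$. The mean value $\hat u$
satisfies $|\hat u|\,\|y_h(1)\|_2\le\|y_h(u)\|_2+C\|u-\hat u\|_\infty\le C$. This
gives the BV bound, and existence follows by compactness. Strict convexity
determines $\bar y_h$, and then \eqref{mixed} determines $\bar z_h$.

The map $u\mapsto y_h(u)$ is symmetric in $L^2$. Optimality therefore means that
$-(\bar p_h,u)\le\alpha\|u'\|_\M$ for all $u\in BV(\Om)$, with equality at $\uvd$.
The choices $u=\pm1$ and $u=\pm1_{(x,1)}$ give the first two relations in
\eqref{optdisc}. The equality becomes $\int\bar\Phi_h\dd\uvd'=\alpha\|\uvd'\|_\M$,
which gives the third.
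\end{proof}

From now on $h\le h_0$. For $k=0$ we let $\bar u_h=\Upsilon_h\uvd$, which is the
unique solution of \eqref{Pvd} in $W_h$ by \cite[Theorem 6]{HH}. Since
$\|\uvd-\bar u_h\|_1\le Ch$, our upper and lower bounds for the control error hold
for every solution. For $k\ge1$ we let $\bar u_h$ be any solution.

The multipliers $\bar\Phi$ and $\bar\Phi_h$ vanish at $0$ and $1$ and have
uniformly bounded Lipschitz constants. We can thus fix $\delta>0$, independent of
the grid, such that they take the values $\pm\alpha$ only in $[\delta,1-\delta]$
and neither takes both values on an interval of length $\delta$.

\subsection{Stability of states with finitely many knots}

Put $s_t=S1_{(t,1)}$. For a possibly empty set of knots
$K=\{t_1<\dots<t_n\}\subset[\delta,1-\delta]$ let $t_0=0$ and
\[
 V_K=\Span\{s_{t_0},\dots,s_{t_n}\}.
\]
These are the states of the step functions with jumps in $K$. We denote the
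$L^2$ projection onto $V_K$ by $Q_K$. The intervals $T_i=[t_i,t_{i+3}]$,
$1\le i\le n-3$, are called the \emph{windows} of $K$. No constant in this
subsection depends on $K$.

We use one result from spline theory. Set $t_i=0$ for $i\le0$ and $t_i=1$ for
$i>n$. Let $M_{-2},\dots,M_n$ be the quadratic B-splines for these knots, with
supports $T_i=[t_i,t_{i+3}]$ and $\sum_iM_i=1$. The entry $(i,j)$ of the inverse of
their Gram matrix is bounded in modulus by $C\vartheta^{|i-j|}/|T_j|$, with
absolute constants $C$ and $\vartheta<1$, see \cite[Theorem 1.2]{PS}. Consequently,
\begin{equation}\label{gram}
 \sum_{i=-2}^n|c_i|\le C\sum_{i=-2}^n|T_i|^{-1}|(Y,M_i)|
 \qquad\text{for }Y=\sum_{i=-2}^nc_iM_i .
\end{equation}
The differentiation formula for B-splines also gives
$\|Y'\|_1\le\sum_i|c_i-c_{i-1}|$.

\begin{lemma}\label{lem:spline}
For each window $T_i$ there is $B_i\in V_{K\cap T_i}$, vanishing outside $T_i$, with
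\begin{equation}\label{Bbounds}
 \|B_i\|_\infty+\|B_i'\|_1\le C,\qquad
 \|B_i'\|_\infty\le C/\min\{t_{i+2}-t_i,\,t_{i+3}-t_{i+1}\},
\end{equation}
such that all $s\in V_K$ and $f\in BV(\Om)$ satisfy
\begin{equation}\label{moments}
 \|s'\|_1\le C\Big(\|s\|_1+\|f\|_{BV}+\sum_{i=1}^{n-3}|T_i|^{-1}|(s-f,B_i)|\Big).
\end{equation}
In particular,
\begin{equation}\label{BVstab}
 \|(Q_Kf)'\|_1\le C\|f\|_{BV}.
\end{equation}
\end{lemma}

\begin{proof}
Let $\zeta$ solve $\Lop\zeta=0$ with $\zeta(0)=1$ and $\zeta'(0)=0$. It is
Lipschitz, and $\zeta\ge1$ because $d\ge0$. We have
$\Lop(\zeta g)=-\zeta^{-1}(a\zeta^2g')'$. Write $\langle g\rangle=g/\int_\Om g$,
$\chi_j=1_{(t_j,t_{j+1})}$, $\gamma_1=\zeta$ and $\gamma_2=1/(a\zeta^2)$. Following
the usual recursion for Chebyshevian B-splines, define
\[
 \hat H_j(x)=\int_0^x\big(\langle\gamma_1\chi_j\rangle-\langle\gamma_1\chi_{j+1}\rangle\big),
 \qquad
 \hat M_i(x)=\int_0^x\big(\langle\gamma_2\hat H_i\rangle-\langle\gamma_2\hat H_{i+1}\rangle\big),
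\]
and $B_i=\zeta\hat M_i$. Then $B_i$ vanishes outside $T_i$, and $\Lop B_i$ is a
linear combination of $\chi_i,\chi_{i+1},\chi_{i+2}$. Hence $B_i\in V_{K\cap T_i}$.

With $\gamma_1=\gamma_2=1$ the recursion produces the hat functions $H_j$ and the
B-spline $M_i$. The logarithms of $\gamma_1$ and $\gamma_2$ are Lipschitz. On the
two intervals of its support, $\hat H_j(x)$ equals
$\int_{t_j}^x\gamma_1/\int_{t_j}^{t_{j+1}}\gamma_1$ and
$\int_x^{t_{j+2}}\gamma_1/\int_{t_{j+1}}^{t_{j+2}}\gamma_1$, respectively. Therefore
\[
 e^{-C|T_i|}\langle H_j\rangle\le\langle\gamma_2\hat H_j\rangle
 \le e^{C|T_i|}\langle H_j\rangle,\qquad j=i,i+1 .
\]
This implies \eqref{Bbounds} and $\|\hat M_i-M_i\|_\infty\le C|T_i|$. With
$\beta_i=a(t_i)/\zeta(t_i)$ we obtain
\begin{equation}\label{close}
 \|aM_i-\beta_iB_i\|_\infty\le C|T_i| .
\end{equation}

Now let $s\in V_K$ and set
\[
 R(x)=-\int_0^x\big(a'(t)+(x-t)d(t)\big)s(t)\dd t,\qquad Y=as+R,\qquad F=af+R .
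\]
Then $\|R'\|_1\le C\|s\|_1$ and $Y''=-\Lop s$, so $Y$ is a quadratic spline with
knots in $K$. Choose a representative of $F$ with pointwise variation $\|F'\|_\M$
and put $F_K=\sum_{i=-2}^nF(t_i)M_i$. Then $\|F_K'\|_1\le\|F'\|_\M$, and on $T_i$ the
function $|F-F_K|$ is bounded by the variation of $F$ over $[t_{i-2},t_{i+3}]$.
Applying \eqref{gram} to $Y-F_K$ and using $Y-F=a(s-f)$, we find
\[
 \|Y'\|_1\le C\|F'\|_\M+C\sum_{i=-2}^n|T_i|^{-1}|(s-f,aM_i)| .
\]
At most six indices lie outside $\{1,\dots,n-3\}$. They have $|T_i|\ge\delta$ and
contribute at most $C\|s-f\|_1$. For the other indices we replace $aM_i$ by
$\beta_iB_i$. By \eqref{close} and the bounded overlap of the windows, this changes
the sum by at most $C\|s-f\|_1$. Since $\|s'\|_1\le C(\|Y'\|_1+\|s\|_1)$, we have
proved \eqref{moments}. For $s=Q_Kf$ the sum in \eqref{moments} vanishes and
$\|s\|_1\le\|f\|_2$, which gives \eqref{BVstab}.
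\end{proof}

Let $L_j$ be the length of a shortest window of $K$ containing $t_j$, and let
$L_j=1$ if $n\le3$. The next lemma is the core of the analysis.

\begin{lemma}\label{lem:stab}
Let $s=\sum_{j=0}^n\mu_js_{t_j}$ with $\mu_1,\dots,\mu_n\ne0$, let $f\in L^2(\Om)$,
and put $\Psi(x)=\int_0^xS(s-f)$. Suppose that, with numbers $\rho_j\ge0$,
\[
 \Psi(1)=0,\qquad\sign(\mu_j)\Psi(t_j)\ge-\rho_j\quad(j=1,\dots,n).
\]
Then
\[
 \|s'\|_1\le\max_{E\subset K}\|(Q_Ef)'\|_1
 +C\sum_{j=1}^n\Big(\frac{|\mu_j|\rho_j}{L_j}\Big)^{1/2}.
\]
\end{lemma}

\begin{proof}
By passing to a limit we may assume $\rho_j>0$. For $j\ge1$ define
\[
 \sigma_j=2\rho_j\sign\mu_j,\qquad c_j=\frac{\mu_j}{\Psi(t_j)+\sigma_j},
 \qquad\text{so that}\quad0<c_j\le\frac{|\mu_j|}{\rho_j}.
\]
Let $\Gamma$ be the Gram matrix of $s_{t_0},\dots,s_{t_n}$, and put
$b_j=(f,s_{t_j})+\sigma_j$ with $\sigma_0=0$. Since $(s-f,s_{t_j})=-\Psi(t_j)$, the
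vector $\mu$ solves
\begin{equation}\label{system}
 (\Gamma\mu)_0=b_0,\qquad\mu_j+c_j(\Gamma\mu)_j=c_jb_j\quad(j=1,\dots,n).
\end{equation}

We identify subsets $E\subset K$ with their index sets. Let $\Gamma_E$ be the
principal submatrix with indices in $\{0\}\cup E$, which is positive definite. Let
$\mu^E$ solve $(\Gamma\mu^E)_j=b_j$ for $j\in\{0\}\cup E$ and $\mu^E_j=0$ otherwise.
For $j\ge1$, equation $j$ of \eqref{system} is the sum of the equation $\mu_j=0$ and
$c_j$ times the equation $(\Gamma\mu)_j=b_j$. We expand numerator and denominator
of Cramer's rule by multilinearity in the rows. The denominator is
$\Delta=\sum_E\det\Gamma_E\prod_{j\in E}c_j>0$, and
\[
 \mu=\sum_{E\subset K}\lambda_E\mu^E,\qquad
 \lambda_E=\Delta^{-1}\det\Gamma_E\prod_{j\in E}c_j,\qquad\sum_E\lambda_E=1 .
\]
For $j\in E$ define $g_{E,j}\in V_E$ by $(g_{E,j},s_{t_i})=\delta_{ij}$ for
$i\in\{0\}\cup E$. Then the last identity reads
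\begin{equation}\label{convex}
 s=\sum_E\lambda_EQ_Ef+\sum_{j=1}^n\sigma_j\sum_{E\ni j}\lambda_Eg_{E,j}.
\end{equation}

We have $\|g_{E,j}\|_2^2=(\Gamma_E^{-1})_{jj}=\det\Gamma_{E\setminus\{j\}}/\det\Gamma_E$,
and therefore
\begin{equation}\label{mean}
 \sum_{E\ni j}\lambda_E\|g_{E,j}\|_2^2=c_j\sum_{E\ni j}\lambda_{E\setminus\{j\}}\le c_j .
\end{equation}
Apply \eqref{moments} to $g_{E,j}$, with the knot set $E$ and with $0$ in place of
$f$. As $g_{E,j}$ is orthogonal to $V_{E\setminus\{j\}}$, only the windows of $E$
that contain $t_j$ contribute. There are at most four of them. Each contains a
window of $K$ through $t_j$ and so has length at least $L_j$. The Cauchy-Schwarz
inequality gives $\|g_{E,j}'\|_1\le CL_j^{-1/2}\|g_{E,j}\|_2$. With \eqref{mean} we
conclude
\[
 |\sigma_j|\sum_{E\ni j}\lambda_E\|g_{E,j}'\|_1
 \le C\rho_j(c_j/L_j)^{1/2}\le C(|\mu_j|\rho_j/L_j)^{1/2},
\]
and the claim follows from \eqref{convex}.
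\end{proof}

The control error need not be a step function, and its jumps may cluster. We
remove both difficulties without losing the information on signs.

\begin{lemma}\label{lem:thin}
Let $e\in BV(\Om)$, let $(e')^\pm$ be concentrated on closed sets
$A^\pm\subset[\delta,1-\delta]$, and let $0<\ell\le1$. There is a step function $v$
with nonzero jumps $\mu_j$ at points $t_1<\dots<t_n$ such that
\begin{gather*}
 t_j\in A^\pm\ \text{ if }\pm\mu_j>0,\qquad t_{j+2}-t_j>\ell,\\
 \|v'\|_\M\le\|e'\|_\M,\qquad\|S(e-v)\|_{W^{1,1}}\le C\ell^2\|e'\|_\M .
\end{gather*}
\end{lemma}

\begin{proof}
Let $\nu\neq0$ be the restriction of $e'$ to an interval $I$. The vector
$\|\nu\|_\M^{-1}\int(1,t)\dd\nu(t)$ lies in the convex hull of the vectors
$\pm(1,t)$ with $t\in A^\pm\cap I$. Any three vectors in $\mathbb R^2$ satisfy a
nontrivial linear relation whose coefficients have a nonnegative sum. Subtracting
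a suitable multiple of it from a positive combination removes one vector, keeps
the coefficients nonnegative and does not increase their sum. Hence there is a
measure $\hat\nu$ on $I$ with at most two atoms, the same moments of order zero
and one, and $\|\hat\nu\|_\M\le\|\nu\|_\M$. Its positive atoms lie in $A^+$ and its
negative atoms in $A^-$. The function $F_I(x)=\int(x-t)_+\dd(\nu-\hat\nu)(t)$
vanishes outside $I$ and satisfies $F_I''=\nu-\hat\nu$ and
$\|F_I\|_1\le2|I|^2\|\nu\|_\M$.

We perform this replacement first on the intervals $[2i\ell,(2i+2)\ell)$. We then
repeat it for the resulting measure on the intervals $[(2i-1)\ell,(2i+1)\ell)$,
allowing only the atoms already present, with their signs. Afterwards each
interval of either family contains at most two atoms, so $t_{j+2}-t_j>\ell$. Let
$F$ be the sum of all the $F_I$ and put $v=e-F'$. Then
$\|F\|_1\le C\ell^2\|e'\|_\M$, and \eqref{neg} gives the last estimate.
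\end{proof}

\subsection{Error estimates}

Let $\tilde y$ and $\tilde p$ be the liftings of $\bar y_h$ and $\bar p_h$, so that
$\bar z_h=a\tilde y'$ and $\bar q_h=a\tilde p'$. Both are bounded in $W^{2,\infty}$.
We introduce
\[
 e=\bar u-\bar u_h,\quad w=Se,\quad\psi=\bar p-\tilde p,\quad
 \tilde\Phi(x)=\int_0^x\tilde p,\quad\Psi=\bar\Phi-\tilde\Phi .
\]
The function $\tilde\Phi-\bar\Phi_h=\int_0^xR_h\tilde p$ vanishes at the grid points.
In particular $\Psi(1)=0$. Applying \eqref{lift2} to the adjoint equation gives
\begin{equation}\label{erroreq}
 \psi=S(w-f_0-f_1),\qquad f_0=\tilde y-S\bar u_h,\qquad
 f_1=R_h(\yd-\tilde y+d\bar p_h)+dR_h\tilde p .
\end{equation}
The errors we want to estimate are
\begin{equation}\label{errors}
\begin{aligned}
 \bar y-\bar y_h&=w-f_0+R_h\tilde y,&\qquad\bar z-\bar z_h&=a(w-f_0)',\\
 \bar p-\bar p_h&=\psi+R_h\tilde p,&\bar q-\bar q_h&=a\psi' .
\end{aligned}
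\end{equation}
The following bound holds for every degree.

\begin{lemma}\label{lem:abstract}
For $0<\ell\le1$ there is a finite set $K\subset\supp\bar u'\cup\supp\bar u_h'$ with
$t_{j+2}-t_j>\ell$ such that, with $\rho_j=|(\tilde\Phi-\bar\Phi_h)(t_j)|$,
\[
 \|w'\|_1\le C\big(\ell^2+\|f_0\|_{BV}\big)+\max_{E\subset K}\|(Q_Ef_1)'\|_1
 +C\Big(\sum_j\frac{\rho_j}{L_j}\Big)^{1/2}.
\]
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:thin} with
$A^\pm=\supp(\bar u')^\pm\cup\supp(\bar u_h')^\mp$, and let $K$ be the jump set of
$v$. By \eqref{opt} and \eqref{optdisc} we have $\pm(\bar\Phi-\bar\Phi_h)\ge0$ on
$A^\pm$. Hence $\sign(\mu_j)\Psi(t_j)\ge-\rho_j$. By \eqref{erroreq},
Lemma~\ref{lem:stab} applies with $s=Sv$ and $f=f_0+(s-w)+f_1$. We have
$\|s-w\|_{W^{1,1}}\le C\ell^2$ and use \eqref{BVstab} for $f_0+(s-w)$. The sum over
$j$ is estimated by the Cauchy-Schwarz inequality and $\sum_{j\ge1}|\mu_j|\le C$.
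\end{proof}

For the rest of this subsection let $k=0$. By \eqref{lift3},
$\|f_0\|_{W^{1,\infty}}\le Ch$, and the primitive of $f_1$ is bounded by $Ch$. Thus
\begin{equation}\label{f1}
 |(f_0,g)|+|(f_1,g)|\le Ch\|g'\|_1\qquad\text{for }g\in H^1_0(\Om),
\end{equation}
and \eqref{neg} gives
\begin{equation}\label{eta}
 \eta:=\|\psi\|_{W^{1,\infty}}\le C(h+\|w\|_2).
\end{equation}
Short windows make the factors $1/L_j$ large. This is compensated by the fact
that the adjoint state is flat on them. To quantify it, let $\omega$ be the sum of
$|\yd'|$ and the Lebesgue measure on $\Om$. For an interval $T$ let $T^*$ be the
union of the closed cells that meet $T$.

\begin{lemma}\label{lem:flat}
Let $T\subset\Om$ be a compact interval with $|T|\ge h$ that contains four
distinct points of $\supp\bar u'\cup\supp\bar u_h'$. Then
\[
 \|\tilde p'\|_{L^\infty(T^*)}\le C\big(|T|\,\omega(T^*)+\eta\big),\qquad
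 \|\tilde p\|_{L^\infty(T^*)}\le C\big(|T|^2+\eta\big).
\]
\end{lemma}

\begin{proof}
Note that $|T^*|\le3|T|$ and $|T|\le\omega(T^*)\le C$. The claim is clear for
$|T|\ge\delta$, so let $|T|<\delta$. We show that one of the pairs
$(p,q)=(\bar p,\bar q)$ and $(p,q)=(\tilde p,\bar q_h)$ satisfies
\begin{equation}\label{zeros}
 p\text{ and }q\text{ have zeros in }T^*,\qquad
 \operatorname*{ess\,inf}_{T^*}q'\le0\le\operatorname*{ess\,sup}_{T^*}q' .
\end{equation}
Suppose that $T$ contains two points of $\supp\bar u'$. There $\bar\Phi$ takes the
same extremal value. So $\bar p$ has three zeros and $\bar q$ has two zeros in $T$,
which gives \eqref{zeros}.

Otherwise $T$ contains three grid points $x_i<x_j<x_l$ at which $\bar u_h$ jumps,
and we may assume $\tilde\Phi=\alpha$ at all three. At $x_{i-1},x_{l+1}\in T^*$ we
have $\tilde\Phi\le\alpha$. By the mean value theorem, $\tilde p$ takes values
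$\ge0$, $=0$, $=0$, $\le0$ at four increasing points. Hence $\bar q_h$ takes values
$\le0$, $=0$, $\le0$ at three increasing points, and \eqref{zeros} follows again.

In either case $|p|\le C|T|$ on $T^*$. We have
\[
 \bar q'=d\bar p-(\bar y-\yd),\qquad
 \bar q_h'=\Upsilon_h(d\Upsilon_h\tilde p)-\Upsilon_h(\tilde y-\yd).
\]
Since $T^*$ is a union of cells, the oscillation of $q'$ on $T^*$ is at most
$C\omega(T^*)$. Using \eqref{zeros} we obtain successively $|q'|\le C\omega(T^*)$,
$|q|\le C|T|\omega(T^*)$ and $|p|\le C|T|^2$ on $T^*$. In the first case we pass
from $\bar p$ to $\tilde p$ at the cost $\eta$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let $k=0$, $a\in W^{1,\infty}(\Om)$, $d\in L^\infty(\Om)$ and $\yd\in BV(\Om)$. On
every grid with $h\le h_0$ we have $D(\bar u_h)\le Ch^2$ and
\begin{align*}
 \|\bar y-\bar y_h\|_\infty+\|\bar z-\bar z_h\|_1&\le Ch,\\
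 \|\bar p-\bar p_h\|_\infty+\|\bar q-\bar q_h\|_\infty+\|\bar\Phi-\bar\Phi_h\|_\infty&\le Ch,\\
 \|\bar u-\bar u_h\|_1+\|\bar u'-\bar u_h'\|_{(W^{1,\infty})'}&\le Ch^{1/2}.
\end{align*}
The constant depends only on $\alpha$, $a$, $d$ and a bound for $\|\yd\|_{BV}$.
\end{theorem}

\begin{proof}
Take $K$ from Lemma~\ref{lem:abstract} with $\ell=h^{1/2}\ge h$. Every $E\subset K$
inherits the separation $t_{j+2}-t_j>\ell$. So $E$ has at most $C/\ell$ windows $T$,
all longer than $\ell$. The sets $T^*$ have bounded overlap, whence
$\sum_T\omega(T^*)\le C$. Lemma~\ref{lem:flat} applies to each of these windows.

\emph{Step 1: the defects.} If $n\ge4$, let $T$ be a shortest window of $K$
containing $t_j$. Then
\[
 \rho_j/L_j\le h^2|T|^{-1}\|\tilde p'\|_{L^\infty(T^*)}
 \le Ch^2\big(\omega(T^*)+\eta/\ell\big).
\]
Each window is used at most four times, so
\begin{equation}\label{step1}
 \sum_j\rho_j/L_j\le C(h^2+h^2\eta/\ell^2)\le C(h+\eta)^2 .
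\end{equation}
For $n\le3$ this bound follows from $\rho_j\le Ch^2$.

\emph{Step 2: the projections of $f_1$.} Let $T$ be a window of $E\subset K$ and $B$
the associated function from Lemma~\ref{lem:spline}. Then $R_hB$ vanishes outside
$T^*$, and \eqref{Bbounds} gives $\|R_hB\|_\infty\le Ch/\ell$ and
$\|R_hB\|_1\le Ch$. Also $\|R_h(\yd-\tilde y)\|_{L^1(T^*)}\le Ch\,\omega(T^*)$. From
\[
 (f_1,B)=(R_h(\yd-\tilde y),R_hB)+(d\bar p_h,R_hB)+(dR_h\tilde p,B)
\]
and Lemma~\ref{lem:flat} we get
\begin{align*}
 \frac{|(f_1,B)|}{|T|}
 &\le C\Big(\frac{h^2}{\ell|T|}\omega(T^*)+\frac h{|T|}\|\tilde p\|_{L^\infty(T^*)}
 +h\|\tilde p'\|_{L^\infty(T^*)}\Big)\\
 &\le C\big(h\,\omega(T^*)+\ell\eta\big).
\end{align*}
The sum over the windows is at most $C(h+\eta)$. For $s=Q_Ef_1$ we have
$(s,B)=(f_1,B)$, and $\|s\|_2^2=(f_1,s)\le Ch\|s'\|_1$ by \eqref{f1}. So
\eqref{moments} with $f=0$ gives $\|s'\|_1\le C(h\|s'\|_1)^{1/2}+C(h+\eta)$, and hence
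\begin{equation}\label{step2}
 \|(Q_Ef_1)'\|_1\le C(h+\eta).
\end{equation}
Lemma~\ref{lem:abstract}, \eqref{step1}, \eqref{step2} and \eqref{eta} now yield
\begin{equation}\label{reverse}
 \|w'\|_1\le C(h+\|w\|_2).
\end{equation}

\emph{Step 3: the energy estimate.} By \eqref{erroreq},
$(w-f_0-f_1,w)=(\psi,e)=-\int\Psi\dd e'$. The optimality conditions give
\[
 \int(\bar\Phi-\bar\Phi_h)\dd e'
 =D(\bar u_h)+\alpha\|\bar u'\|_\M-\int\bar\Phi_h\dd\bar u'\ge D(\bar u_h),
\]
and $\|\tilde\Phi-\bar\Phi_h\|_\infty\le Ch^2$. With \eqref{f1} and \eqref{reverse} we
arrive at
\[
 \|w\|_2^2+D(\bar u_h)\le Ch^2+Ch\|w'\|_1\le Ch^2+Ch\|w\|_2 .
\]
Thus $\|w\|_2\le Ch$ and $D(\bar u_h)\le Ch^2$, and then
$\|w\|_\infty+\|w'\|_1+\eta\le Ch$. The first two estimates follow from
\eqref{errors}. Inequality \eqref{interp} gives $\|e\|_1\le Ch^{1/2}$. Finally, $e'$
is supported in $[\delta,1-\delta]$. Multiplying the test function by a fixed cutoff
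and integrating by parts shows $\|e'\|_{(W^{1,\infty})'}\le C\|e\|_1$.
\end{proof}

The first order control estimate of \cite{HH} is a short consequence. As in
\cite{HMNV}, only the roots of $\bar p$ at which $|\bar\Phi|=\alpha$ matter.

\begin{corollary}\label{cor:structure}
In the setting of Theorem~\ref{thm:main}, suppose that $X=\{|\bar\Phi|=\alpha\}$ is
finite and $\bar p'\ne0$ on $X$. Then, for small $h$, every jump of $\bar u_h$ lies
within $Ch$ of $X$, and $\|\bar u-\bar u_h\|_1\le Ch$. For each $\hat x\in X$, the
heights of the jumps of $\bar u_h$ near $\hat x$ add up to
$\bar u'(\{\hat x\})+O(h)$. Here the constants also depend on $\bar\Phi$.
\end{corollary}

\begin{proof}
If $\bar u_h$ jumps at $x_j$, then $|\bar\Phi(x_j)|\ge\alpha-Ch$, so $x_j$ lies in any
given neighborhood of $X$ once $h$ is small. Since $\bar\Phi_h$ is extremal at $x_j$,
the two adjacent values of $\bar p_h$ enclose zero. Hence $|\bar p(x_j)|\le Ch$, and
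the simplicity of the roots gives $\operatorname{dist}(x_j,X)\le Ch$. Moving each
jump to the nearest point of $X$ produces a step function $\hat u$ with
$\|\hat u-\bar u_h\|_1\le Ch$. The step functions with jumps in $X$ form a fixed
finite-dimensional space, so
$\|\hat u-\bar u\|_{BV}\le C\|S(\hat u-\bar u)\|_2\le Ch$.
\end{proof}

\begin{remark}
We do not use \cite[Lemma 18]{HH}, according to which $\bar p_h$ has no zeros for
small $h$ under the structural assumption. That conclusion can fail. Take $a=1$,
$d=0$, $\bar\Phi=\alpha\sin^2(\pi x)$, $\bar u=\sign(x-\frac12)$ and
$\yd=S\bar u+\bar\Phi'''$. The only root of $\bar p$ in $\Om$ is simple. On a uniform
grid $\bar p_h$ is odd about $\frac12$ by uniqueness, so it vanishes on the middle
cell whenever $N$ is odd.
\end{remark}

\subsection{Elements of higher degree}

For elements of sufficiently high degree the defects are small enough to choose
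$\ell=h$.

\begin{theorem}\label{thm:high}
Let $k\ge4$, $a\in W^{4,\infty}(\Om)$, $d\in W^{3,\infty}(\Om)$ and
$\yd\in W^{3,1}(\Om)$. On every grid with $h\le h_0$, every solution $\bar u_h$ of
\eqref{Pvd} satisfies
\[
 \|\bar y-\bar y_h\|_\infty+\|\bar z-\bar z_h\|_1\le Ch^2,\qquad
 \|\bar u-\bar u_h\|_1\le Ch .
\]
The constant depends only on $k$, $\alpha$, $a$, $d$ and a bound for
$\|\yd\|_{W^{3,1}}$.
\end{theorem}

\begin{proof}
Let $\|g\|_{j,h}=\sum_I\|g\|_{W^{j,1}(I)}$, where $I$ runs over the cells. Scaling and
the Bramble-Hilbert lemma give
\begin{equation}\label{BH}
 |R_hg|_{W^{i,1}(I)}\le Ch^{j-i}|g|_{W^{j,1}(I)},\qquad0\le i\le j\le5,
\end{equation}
and likewise $\|\Upsilon_hg\|_{1,h}+h^{-1}\|R_hg\|_1\le C\|g\|_{BV}$. In particular
$\Upsilon_h$ is uniformly bounded in the broken norms. By \eqref{lift1},
\[
 a\tilde y''=-a'\tilde y'-\Upsilon_h(\bar u_h-d\Upsilon_h\tilde y),\qquad
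 a\tilde p''=-a'\tilde p'-\Upsilon_h(\tilde y-\yd-d\Upsilon_h\tilde p).
\]
We start from the $W^{2,\infty}$ bounds. The first identity gives
$\|\tilde y\|_{3,h}\le C$. The second gives
$\|\tilde p\|_{j+2,h}\le C(1+\|\tilde p\|_{j+1,h})$ for $j=1,2,3$, so
$\|\tilde p\|_{5,h}\le C$.

By \eqref{lift2} and \eqref{neg},
\[
 \|f_0\|_{W^{1,1}}\le Ch\|R_h(\bar u_h-d\bar y_h)\|_1+C\|R_h\tilde y\|_1\le Ch^2 .
\]
Since $R_hg$ has mean value zero on each cell, we have
$\|R_hg\|_{L^\infty(I)}\le|R_hg|_{W^{1,1}(I)}$. This controls the jumps of $R_hg$ at
the grid points, and \eqref{BH} gives $\|R_hg\|_{BV}\le Ch^2\|g\|_{3,h}$. Hence
$\|f_1\|_{BV}+\|R_h\tilde y\|_\infty\le Ch^2$.

Now apply Lemma~\ref{lem:abstract} with $\ell=h$. Each cell contains at most two
knots and $L_j\ge h$, so
\[
 \sum_j\rho_j/L_j\le2h^{-1}\|R_h\tilde p\|_1\le Ch^4 .
\]
Together with \eqref{BVstab} for $f_1$, this gives $\|w'\|_1\le Ch^2$. The claims
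follow from \eqref{errors} and from \eqref{interp} with $\ell=h$.
\end{proof}

\section{Examples}\label{sec:ex}

In this section $a=1$, $d=0$, $\alpha>0$ is arbitrary, and the grids are uniform
with $h=1/N$.

\subsection{The lowest order scheme}

In the first example the optimal control has two jumps. One of them misses the
grid and causes a perturbation of size $h$. The other sits at a fourth order
maximum of the multiplier and responds by spreading over a distance of order
$h^{1/2}$. A square root loss of this kind is familiar from overfitted mixture
models \cite{Chen}.

With a dot denoting the derivative in $t$, we have
\[
 s_t(x)=\tfrac12\big(x(1-t)^2-(x-t)_+^2\big),\quad
 \dot s_t(x)=(x-t)_+-x(1-t),\quad\ddot s_t(x)=x-1_{(t,1)}(x).
\]
The map $t\mapsto s_t$ is of class $C^2$ with values in $L^2$. Let $\xi_1=\frac13$,
$\xi_2=\frac23$ and
\[
 W=\Span\{s_0,s_{\xi_1},s_{\xi_2},\dot s_{\xi_2}\}.
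\]
Let $G$ and $H$ be the projections of $\dot s_{\xi_1}$ and $\ddot s_{\xi_2}$ onto the
orthogonal complement of $W$ in $L^2$. The function $G$ has a kink at $\xi_1$, so
$\kappa:=\|G\|_2^2>0$.

\begin{lemma}\label{lem:GH}
We have $(G,H)\ne0$.
\end{lemma}

\begin{proof}
The function $\Lambda(t)=(G,s_t)$ satisfies $\Lambda'''=G$. So it is of class $C^3$
and piecewise quintic with breakpoints $\xi_1,\xi_2$. The formulas above and
$G\perp W$ give $\Lambda=\Lambda'=\Lambda'''=0$ at $0$ and at $1$, as well as
$\Lambda(\xi_1)=\Lambda(\xi_2)=\Lambda'(\xi_2)=0$.

Suppose that $(G,H)=\Lambda''(\xi_2)=0$. On $[\xi_2,1]$ we then have
$\Lambda=c(t-\xi_2)^3(t-1)^2$, and $\Lambda'''(1)=0$ forces $c=0$. Consequently
$\Lambda=\tilde c(t-\xi_2)^4(t-\xi_1)$ on $[\xi_1,\xi_2]$. On $[0,\xi_1]$ the function
$\Lambda$ is a combination of $t^2,t^4,t^5$ and hence solves
\[
 t^3\Lambda'''-8t^2\Lambda''+28t\Lambda'-40\Lambda=0 .
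\]
At $t=\xi_1$ this reads $(36+64+28)3^{-5}\tilde c=0$. So $\tilde c=0$, and the
differential equation gives $\Lambda=0$ on $(0,\xi_1]$ as well. This contradicts
$G\ne0$.
\end{proof}

Choose $\bar\Phi$ with compact support in $\Om$, smooth outside $\{\xi_1,\xi_2\}$, and
such that $0\le\bar\Phi<\alpha$ outside these two points. On small intervals $U_i$
centered at $\xi_i$ we require
\[
 \bar\Phi(x)=\alpha-\kappa_i(x-\xi_i)^2-(x-\xi_i)^4+\tfrac1{120}(x-\xi_i)_+^5,
 \qquad\kappa_1=\kappa,\quad\kappa_2=0 .
\]
Put $\bar u=1_{(\xi_1,1)}+1_{(\xi_2,1)}$ and $\yd=S\bar u+\bar\Phi'''$. The truncated
powers cancel, so $\yd\in C^\infty(\bar\Om)$. By Theorem~\ref{thm:opt}, $\bar u$ is
optimal with multiplier $\bar\Phi$.

\begin{theorem}\label{thm:lower}
For these data and $k=0$ there are $r\in\{1,2\}$ and $c>0$ such that
\[
 \|\bar u-\bar u_h\|_1\ge ch^{1/2}
\]
for all sufficiently large $N\equiv r\pmod3$.
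\end{theorem}

\begin{proof}
For $N\equiv1$ and $N\equiv2\pmod3$ the grid points have the form
$\xi_1+h(\theta+j)$, $j\in\mathbb Z$, with $\theta=-\frac13$ and $\theta=\frac13$,
respectively. By Lemma~\ref{lem:GH} we can choose $r$ such that $\theta(G,H)<0$. All
limits are taken along this residue class.

\emph{Step 1: an upper bound for the cost.} For $u\in W_h$, Lemma~\ref{lem:lift}
gives $y_h(u)=\Upsilon_hSu$ and thus
\[
 J_h(u)=J(u)+\tfrac12\|R_h\yd\|_2^2-\tfrac12\|R_h(Su-\yd)\|_2^2 .
\]
Let $v_h\in W_h$ converge to $\bar u$ in $L^1$. By Theorem~\ref{thm:main}, the values
of the last term at $v_h$ and $\bar u_h$ differ by at most
$Ch^2\|S(v_h-\bar u_h)\|_{H^1}=o(h^2)$. Hence $J(\bar u_h)\le J(v_h)+o(h^2)$.

Fix $\nu>0$ and $b\in\mathbb R^4$, put $t_\pm=\xi_2+hb_3\pm(2\nu h)^{1/2}$, and choose
\[
 v_h=hb_0+(1+hb_1)1_{(\xi_1+\theta h,1)}
 +\tfrac12(1+hb_2)\Upsilon_h\big(1_{(t_-,1)}+1_{(t_+,1)}\big).
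\]
The projection $\Upsilon_h$ distributes a jump to the two neighboring grid points and
preserves its height and barycenter. So $S\Upsilon_h1_{(t_\pm,1)}=s_{t_\pm}+O(h^2)$
in $L^2$, and Taylor expansion gives
\[
 h^{-1}S(v_h-\bar u)\to\theta\dot s_{\xi_1}+\nu\ddot s_{\xi_2}
 +b_0s_0+b_1s_{\xi_1}+b_2s_{\xi_2}+b_3\dot s_{\xi_2}\quad\text{in }L^2 .
\]
We choose $b$ so that the limit is $\theta G+\nu H$. Moreover
$h^{-2}D(v_h)\to\kappa\theta^2+4\nu^2$. By \eqref{excess},
\[
 h^{-2}\big(J(v_h)-J(\bar u)\big)\to
 \tfrac32\kappa\theta^2+\nu\theta(G,H)+\nu^2\big(\tfrac12\|H\|_2^2+4\big).
\]
Taking $\nu$ small, we obtain
\begin{equation}\label{upper}
 \limsup h^{-2}\big(J(\bar u_h)-J(\bar u)\big)<\tfrac32\kappa\theta^2 .
\end{equation}

\emph{Step 2: the second jump spreads.} Let $\pi_i$ be the restriction of
$(\bar u_h')^+$ to $U_i$, and let $m_j=\int|t-\xi_2|^j\dd\pi_2$. From
$D(\bar u_h)\le Ch^2$ and the shape of $\bar\Phi$ we get
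\begin{equation}\label{conc}
 \|\bar u_h'-\pi_1-\pi_2\|_\M+\int(t-\xi_1)^2\dd\pi_1+m_4\le Ch^2 .
\end{equation}
Since $\bar u_h\to\bar u$ in $L^1$, it follows that $\|\pi_1\|_\M\to1$. Also
$\tau_h:=h^{-1}\int(t-\xi_1)\dd\pi_1$ is bounded. We expand $s_t$ around $\xi_1$ and
$\xi_2$ in $S\bar u_h=\bar u_h(0+)s_0+\int s_t\dd\bar u_h'(t)$. By \eqref{conc}, the
projection of $S(\bar u_h-\bar u)$ onto $W^\perp$ is $h\tau_hG+O(h^2+m_2)$.

Each $\tau\in\theta+\mathbb Z$ satisfies $(\tau-\theta)(\tau+2\theta)\ge0$, that is,
$\tau^2\ge2\theta^2-\theta\tau$. As $\pi_1$ is carried by the grid,
\[
 D(\bar u_h)\ge\kappa\int(t-\xi_1)^2\dd\pi_1
 \ge\kappa h^2\big(2\theta^2\|\pi_1\|_\M-\theta\tau_h\big).
\]
If $m_2=o(h)$ along a subsequence, then \eqref{excess} gives on that subsequence
\[
 h^{-2}\big(J(\bar u_h)-J(\bar u)\big)
 \ge\kappa\big(\tfrac12\tau_h^2-\theta\tau_h+2\theta^2\big)-o(1)
 \ge\tfrac32\kappa\theta^2-o(1),
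\]
which contradicts \eqref{upper}. Hence $m_2\ge ch$ for small $h$.

\emph{Step 3: conclusion.} H\"older's inequality $m_2\le m_1^{2/3}m_4^{1/3}$ and
\eqref{conc} give $m_1\ge ch^{1/2}$. Fix a Lipschitz function $\varphi$ with compact
support in $\Om$ that vanishes on $U_1$ and equals $|t-\xi_2|$ on $U_2$. Then
\[
 m_1-Ch^2\le\int\varphi\dd(\bar u_h'-\bar u')\le\|\varphi'\|_\infty\|\bar u-\bar u_h\|_1,
\]
which proves the theorem.
\end{proof}

\subsection{Arbitrary degree}

The second example shows that an estimate of the form in Theorem~\ref{thm:high}
cannot hold with $o(h)$ for the control. Here the data depend on $h$.

\begin{theorem}\label{thm:barrier}
For every $k\ge0$ there are $c,C>0$ with the following property. For every large $N$
divisible by $4$ there are desired states $\yd^\pm$ with
$\|\yd^\pm\|_{W^{3,\infty}}\le C$ for which \eqref{Pvd} has the same solutions. Each
of these solutions has $L^1$ distance at least $ch$ from one of the two optimal
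controls $\bar u^\pm$.
\end{theorem}

\begin{proof}
Let $I=(\frac14,\frac34)$. Choose $\Phi\in C_c^\infty(\Om)$ with $0\le\Phi\le\alpha$ and
$\Phi=\alpha$ on $I$, and let $u_0(x)=\int_0^x1_I$. Take a nonzero
$\varphi\in C_c^\infty(0,1)$ with $|\varphi'''|\le1$ that is orthogonal to the
polynomials of degree at most $k$, and extend it periodically. Put
\[
 g_h(x)=h^3\varphi(x/h)1_I(x),\qquad\yd^\pm=Su_0\pm g_h+\Phi''',\qquad
 \bar u^\pm=u_0\mp g_h'' .
\]
The data are bounded in $W^{3,\infty}$. We have $S\bar u^\pm=Su_0\pm g_h$, and the
derivatives of $\bar u^\pm$ are nonnegative and supported in $\bar I$. By
Theorem~\ref{thm:opt} these controls are optimal, both with multiplier $\Phi$. Since
$g_h\perp W_h$, the two discrete cost functionals differ by a constant. Finally,
$\|\bar u^+-\bar u^-\|_1=h\|\varphi''\|_{L^1(0,1)}$.
\end{proof}

We close with a comparison. Under nondegeneracy the control converges with order $h$
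for the mixed scheme of \cite{HH}, and with order $h^2$ for the variational scheme of
\cite{HMNV}. Without it, the lowest order mixed scheme keeps the order $h$ for the
state, even in the maximum norm, and its worst case order for the control is exactly
$h^{1/2}$. For $k\ge4$ and the data of Theorem~\ref{thm:high}, the worst case order for
the control is exactly $h$. We have not determined it for $k=1,2,3$.

\end{document}
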